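# The Price of Time Independence in Dynamic Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow-based generative models usually pass the time $t$ to their velocity network, yet many work nearly as well without it. We determine how much regularity a velocity field must give up when it cannot depend on time. For exact transport the loss is one derivative. Some Hölder targets are reached by continuously differentiable time-dependent fields and by no locally Lipschitz time-independent one. For transport to total variation error $\varepsilon$ between distributions with $k$ bits of resolution per coordinate, we show that the worst-case optimal Lipschitz constant of a time-independent field is
$$\Theta\big((k^d/\varepsilon)^{1/(d-1)}\big)$$
in every dimension $d\ge2$, for small $\varepsilon$ and all sufficiently large $k$. The lower bound holds for targets that a time-dependent field reaches exactly with Lipschitz constant $4$. It follows from a conservation law and a count of volume across speeds. The upper bound routes the mass through a tree of thin pipes, in which position serves as a clock.

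**Keywords:** Measure transport, autonomous flows, time conditioning, Lipschitz regularity, lower bounds

## 1 Introduction

A continuous normalizing flow generates a sample by drawing $x$ from a simple source $\mu$ and solving
$$\partial_t\varphi_t(x)=v(\varphi_t(x),t),\qquad \varphi_0(x)=x. \tag{1}$$
The field $v$ is trained so that $(\varphi_1)_\sharp\mu$ approximates a target $\nu$ (Chen et al., 2018; Lipman et al., 2023). We call $v$ *autonomous* if it does not depend on $t$.

Sun et al. (2025) found that many generative models degrade little when their time input is removed. Helbling et al. (2026) explain this for data near a low-dimensional subspace, where $t$ can be estimated from the current state. That explanation is unavailable when source and target overlap, since the same point is then visited at both ends of the flow.

### 1.1 Challenges and motivations

Approximation and stability guarantees for (1) depend on the smoothness of $v$, and exponentially on its spatial Lipschitz constant (Marzouk et al., 2025). Knowing that an autonomous transport exists therefore leaves the main question open:

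*How much less regular than a time-dependent field must an autonomous field be, if both perform the same transport?*

In dimension one the monotone map is the only candidate for $\varphi_1$. In higher dimensions there are infinitely many candidates, and a lower bound has to exclude all of them. Allowing an error makes this harder, because the field can then do anything on a set of small mass.

Our lower bounds use the fact that an autonomous flow commutes with its own time-one map. The law of the particles consequently changes at the same rate at $t=1$ as at $t=0$. A smooth source changes slowly, while a finely textured target changes quickly unless the particles are almost at rest. The field must thus be slow almost everywhere, and mass can travel far only through a network of small volume. The sharp rate is the cost of the best such network.

### 1.2 Our contributions

- We show that time dependence is worth one derivative for exact transport. Targets of class $C^s$ admit time-dependent fields of class $C^{s+1}$, but in general no autonomous field better than $C^s$. For $s>1$, class $C^s$ is attained from every sufficiently wide Gaussian source.
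- We prove an unbounded separation at fixed accuracy, for both Gaussian and uniform sources. It applies to all Lipschitz fields, whatever the architecture or training method.
- We construct autonomous fields that match this lower bound in both resolution and accuracy, in every dimension $d\ge2$.

### 1.3 Related work

The closest work is De Nitti and Fernández-Real (2024), who pose the problem of autonomous transport between given measures. In dimension one they obtain Lipschitz fields under nondegeneracy conditions, give examples where regularity fails, and prove approximate controllability by Lipschitz fields. Their construction for $d\ge2$ does not guarantee a Lipschitz field or a unique flow. Álvarez-López et al. (2024, Section 3.2) list transport by neural ODEs with constant weights as open and point to the possible growth of the Lipschitz constant as an obstacle. To our knowledge, no earlier work gives lower bounds or sharp rates for this constant when densities are transported in dimension $d\ge2$.

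Few diffeomorphisms are time-one maps of autonomous fields (Palis, 1974), but this restricts a prescribed map rather than a prescribed pair of laws. Our positive result for exact transport combines the theorem of Dacorogna and Moser (1990) with the linearization of contractions (Sternberg, 1957).

Tsimpos et al. (2025) show that a suitable time schedule realizes a monotone map with a Lipschitz constant logarithmic in its distortion. Our network needs a variant of their result, given in Lemma 6. For $d\ge3$ its layout is the H-tree of circuit design (Mead and Rem, 1979). Volume costs of supply networks have also been studied in physics (Banavar et al., 1999).

## 2 Preliminaries

### 2.1 Notation

Let $Q=[0,1]^d$. We write $|A|$ for Lebesgue measure and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The law $\mathcal N(0,\sigma^2I)$ and its density are both denoted by $\gamma_\sigma$. For non-integer $s>0$, $C^s$ is the usual Hölder class. Positive constants $c,C$, and those hidden in $\asymp$, depend only on $d$ unless stated otherwise.

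We use two standard facts. If $v$ is $L$-Lipschitz, then $J_t=\det D\varphi_t$ satisfies $|\log J_t|\le dL|t|$ almost everywhere. By Kirszbraun's theorem, a Lipschitz field on a subset of $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant.

### 2.2 The Lipschitz cost of transport

Define
$$\Lambda_\varepsilon(\mu,\nu)=\inf\Big\{\sup_{t\in[0,1]}\mathrm{Lip}\,v(\cdot,t)\ :\ \mathrm{TV}\big((\varphi_1)_\sharp\mu,\nu\big)\le\varepsilon\Big\},$$
over fields that are measurable in $t$ with $v(0,\cdot)$ bounded. Let $\Lambda^{\rm aut}_\varepsilon$ be the same infimum over autonomous fields. Both costs are unchanged if the two measures are translated or dilated together. Trajectories may leave the supports of $\mu$ and $\nu$.

### 2.3 Quantized targets

A *$k$-bit histogram* is a probability density on $Q$ that is constant on every dyadic cube of side $2^{-k}$. These are the laws of uniformly dequantized $k$-bit data.

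For $k\ge2$, let $b(x)\in\{0,1\}$ be the parity of $\lfloor2^kx\rfloor$. Define probability densities on $[0,1]$ by
$$h_1(x)\propto2^{\mathbf 1\{x>1/2\}+b(x)/2},\qquad h_i(x)\propto2^{2^{-i}b(x)}\quad(2\le i\le d).$$
Let $\mu=\mu_1^{\otimes d}$, where $\mu_1$ is either uniform on $[0,1]$ or standard Gaussian, and put $m=\mu_1([0,1])$. Let $\nu_k$ be the product measure whose $i$th factor has density $mh_i$ on $[0,1]$ and agrees with $\mu_1$ elsewhere. On $Q$ its density is
$$q(x)\propto2^{\mathbf 1\{x_1>1/2\}+\sum_i2^{-i}b(x_i)}. \tag{2}$$
For the uniform source, $\nu_k$ is a $k$-bit histogram with values in $[1/4,4]$.

## 3 Main Results

We begin with exact transport. Let $\mathcal D_s$ be the set of positive $C^s$ probability densities on $\mathbb R^d$ that equal $\gamma_1$ outside a compact set.

**Theorem 1.** *Let $d\ge1$ and let $s>0$ be a non-integer.*

1. *For every $q\in\mathcal D_s$ and $\sigma>0$, some time-dependent field transports $\gamma_\sigma$ to $q$ and is Lipschitz and locally $C^{s+1}$ in space, uniformly in time.*
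2. *If $s>1$, then for every $q\in\mathcal D_s$ and all sufficiently large $\sigma$, some autonomous field transports $\gamma_\sigma$ to $q$ and is Lipschitz and locally $C^s$.*
3. *Arbitrarily close in $C^s$ to any smooth member of $\mathcal D_s$, there is a $q\in\mathcal D_s$ with the following property. No complete autonomous field that is locally Lipschitz (if $s<1$), or locally $C^{s'}$ for some $s'>s$ (if $s>1$), transports any smooth positive density to $q$.*

The proof is in Appendix A.2. The obstruction in part 3 is that the target must be as smooth along each orbit as the field itself.

An obstruction to exact transport could disappear once a small error is allowed. The next theorem shows that the separation survives.

**Theorem 2.** *Let $\mu$ and $\nu_k$ be as in Section 2.3. Then $\Lambda_0(\mu,\nu_k)\le4$. Moreover, there is $\varepsilon_0=\varepsilon_0(d)>0$ such that, whenever $2^{-k/4}\le\varepsilon\le\varepsilon_0$,*
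$$\Lambda^{\rm aut}_\varepsilon(\mu,\nu_k)\ge\begin{cases}c\,2^k,&d=1,\\ c\,(k^d/\varepsilon)^{1/(d-1)},&d\ge2.\end{cases}$$

The proof is in Appendix A.3. To see where the exponent comes from, note that a traveling particle passes through about $k$ dyadic speeds. At a typical speed $u$ it has time $1/k$ and covers distance $u/k$. Pipes of that speed must therefore be spaced at most $u/k$ apart. An $L$-Lipschitz field forces them to have width at least $u/L$, so they occupy a fraction $(k/L)^{d-1}$ of space. All speeds together may occupy volume $O(\varepsilon)$, which gives $k(k/L)^{d-1}\lesssim\varepsilon$.

This count can be attained for every pair of histograms.

**Theorem 3.** *Let $d\ge2$ and $\varepsilon\in(0,1)$. For $k\ge k_0(d,\varepsilon)$, any two $k$-bit histograms satisfy*
$$\Lambda^{\rm aut}_\varepsilon(\mu,\nu)\le C\,(k^d/\varepsilon)^{1/(d-1)}.$$

The proof is in Appendix A.4. The field empties small boxes into a tree of pipes, rearranges the mass in the root pipe, and returns it through a second tree. All round trips take the same time.

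**Corollary 4.** *Let $d\ge2$, $0<\varepsilon\le\varepsilon_0(d)$ and $k\ge k_0(d,\varepsilon)$. For either source $\mu$ of Section 2.3,*
$$\Lambda^{\rm aut}_\varepsilon(\mu,\nu_k)\ \asymp\ \sup_{\mu',\nu'}\Lambda^{\rm aut}_\varepsilon(\mu',\nu')\ \asymp\ (k^d/\varepsilon)^{1/(d-1)},$$
*where the supremum is over pairs of $k$-bit histograms.*

**Remark.** Grönwall bounds multiply velocity errors by a factor of order $e^{\mathrm{Lip}\,v}$. For $\nu_k$, this factor is at most $e^4$ with time conditioning. Without it, the factor grows faster than every power of the resolution $2^k$. A scalar time gate $a(t)v(x)$ does not help, since its time-one map is that of the autonomous field $(\int_0^1a)\,v$.

## 4 Examples

### 4.1 Isotropic Gaussians

The field $v(x)=(\log\sigma)x$ transports $\gamma_1$ to $\gamma_\sigma$. The maxima of these densities differ by the factor $\sigma^d$, so the Jacobian bound gives $\Lambda_0=\Lambda_0^{\rm aut}=|\log\sigma|$. Strong concentration alone therefore creates no need for a time input.

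### 4.2 Padded targets

It matters that $\nu_k$ is textured in every direction. Let $\pi$ be any law on $[0,1]^2$, and consider transport from $\mu\otimes\pi$ to $\nu_k\otimes\pi$. Rotate the two added coordinates with period one about a point at distance $10$. On the half of the swept annulus opposite the square, use the angle as time, and apply Lemma 6 to each original coordinate. Every particle crosses this half exactly once, so Kirszbraun extension gives
$$\Lambda_0^{\rm aut}(\mu\otimes\pi,\nu_k\otimes\pi)\le C\quad\text{for all }k.$$

## 5 Discussion

Time conditioning lets a flow first move mass over long distances and then shape its fine texture. An autonomous field must perform both tasks in the same region of space, and Theorems 1–3 measure the resulting cost.

Our results concern deterministic flows with a fixed terminal time. The approximate lower bound is in total variation, so by Pinsker's inequality it also applies to small relative entropy. It does not address Wasserstein error. We have not optimized the dependence on $d$ or the threshold $k_0(d,\varepsilon)$, and Theorem 1(2) is proved only for wide Gaussian sources. It would be useful to know how large $k$ must be, relative to $d$, before the separation appears.

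## Appendix A. Proofs of main results

### A.1 Preliminary results

**Lemma 5.** *Let $\mu$ be uniform on $Q$ or standard Gaussian. Let $v$ be autonomous and $L$-Lipschitz, and put $V=L+\sup_Q|v|$. If $\mathrm{TV}((\varphi_1)_\sharp\mu,\nu)\le\varepsilon$, then*
$$\mathrm{TV}((\varphi_t)_\sharp\nu,\nu)\le2\varepsilon+CV|t|\qquad(t\in\mathbb R).$$

*Proof.* Since $\varphi_t$ commutes with $\varphi_1$, the left side is at most $2\varepsilon+\mathrm{TV}((\varphi_t)_\sharp\mu,\mu)$. Suppose first that $v$ and the density $p$ of $\mu$ are smooth. Then $\partial_t[(p\circ\varphi_t)J_t]=(\operatorname{div}(pv)\circ\varphi_t)J_t$, so
$$\|(p\circ\varphi_t)J_t-p\|_1\le|t|\,\|\operatorname{div}(pv)\|_1\le|t|\Big(dL+V\int(1+|x|)|\nabla p|\Big).$$
The last integral is uniformly bounded over small mollifications of either source. The general case follows by mollifying $p$ and $v$, because total variation is weakly lower semicontinuous. ∎

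The next lemma uses the scheduling idea of Tsimpos et al. (2025). We also need Lipschitz continuity in $t$, because time will become a spatial coordinate.

**Lemma 6.** *Let $G$ be an increasing homeomorphism of $[0,1]$ with difference quotients in $[e^{-H},e^H]$, where $H\ge1$. There is a function $W(t,y)$ on $\mathbb R\times[0,1]$ whose flow from time $0$ to time $H$ is $G$. It vanishes for $t\notin[0,H]$ and for $y\in\{0,1\}$. Its supremum norm and its Lipschitz constant in $(t,y)$ are bounded by an absolute constant.*

*Proof.* Fix a smooth nondecreasing $\psi$ equal to $-1$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $\ell(z)=(1+e^{-z})^{-1}$, set
$$\tau(t)=\frac{\ell(H\psi(t/H))-\ell(-H)}{\ell(H)-\ell(-H)}.$$
Since $\ell'=\ell(1-\ell)$, we have
$$|\ddot\tau|\le C,\qquad 0\le\dot\tau\le C\big(\min\{\tau,1-\tau\}+e^{-H}\big).$$
Put $G_\tau=(1-\tau)\mathrm{id}+\tau G$ and $W=\dot\tau\,(G-\mathrm{id})\circ G_\tau^{-1}$. The spatial difference quotients of $W$ have the form
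$$\dot\tau\,\frac{g-1}{1+\tau(g-1)},\qquad g\in[e^{-H},e^H]. \tag{3}$$
The fraction has modulus at most $(\tau+e^{-H})^{-1}$ if $g\ge1$, and at most $(1-\tau+e^{-H})^{-1}$ if $g<1$. This proves the Lipschitz bound in $y$.

Along the trajectory $G_{\tau(t)}(x)$, the value of $W$ is $\dot\tau(t)(G(x)-x)$, which is bounded and $C$-Lipschitz in $t$. The trajectory has bounded speed, so the bound in $y$ now gives the bound in $t$. ∎

Let $Y=[0,1]^{d-1}$. A *tube* of duration $t_0$ is an orientation-preserving smooth embedding $\Phi:[0,t_0]\times Y\to\mathbb R^d$. It carries the velocity $(\partial_t\Phi)\circ\Phi^{-1}$. A particle crosses it in time $t_0$ and keeps its *label* $y$.

**Lemma 7.** *Let $R$ be a compact polyhedral region, and let $\Phi_j^0,\Phi_j^1$ be finitely many orientation-preserving affine maps. Suppose that the sets $\Phi_j^0(\{0\}\times Y)$ and $\Phi_j^1(\{1\}\times Y)$ are pairwise disjoint subsets of $\partial R$, and that the prisms $\Phi_j^0((0,t]\times Y)$ and $\Phi_j^1([1-t,1)\times Y)$ lie in the interior for small $t$. Suppose also that short initial pieces of the axes of these prisms can be joined in pairs by disjoint smooth embedded arcs through the interior.*

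*Then there are disjoint tubes $\Phi_j$ of duration one that agree with $\Phi_j^0,\Phi_j^1$ near their ends and otherwise lie in the interior of $R$. The arcs always exist if $d\ge3$ and the interior is connected.*

*Proof.* The last assertion is general position. Parametrize the arcs by $c_j:[0,1]\to R$, matching the affine data near the ends. The completions of a nonzero vector to a positive basis form a connected set. Hence there are smooth $d\times(d-1)$ matrices $F_j(t)$ with $\det(\dot c_j,F_j)>0$ that match the data near the ends. With $y_c$ the center of $Y$, set
$$\Phi_j(t,y)=c_j(t)+a(t)F_j(t)(y-y_c).$$
Choose $t_0$ so small that the data are affine within $t_0$ of the ends, and that the corresponding prisms are disjoint and meet the arcs only along their own axes. Take a smooth $a$ with $0<a\le1$, equal to $1$ near the ends and to a small constant on $[t_0/2,1-t_0/2]$. For a small enough constant, the tubular neighborhood theorem gives disjoint embeddings. ∎

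### A.2 Proof of Theorem 1

We use the following form of the Dacorogna–Moser theorem (Teixeira, 2017). Let $\Omega$ be a bounded connected smooth domain. If $f\in C^s(\overline\Omega)$ is positive, has mean one, and equals one near $\partial\Omega$, then $f$ is the Jacobian determinant of a $C^{s+1}$ diffeomorphism of $\overline\Omega$ that is the identity near $\partial\Omega$. For $d=1$ this follows by integration.

Apply this theorem after mapping $\mathbb R^d$ onto $(0,1)^d$ by the Gaussian distribution function in each coordinate. For every $q\in\mathcal D_s$, we obtain a $C^{s+1}$ diffeomorphism $S$ with $S_\sharp\gamma_1=q$ that is the identity outside a compact set.

**Part 1.** Mollify $S-\mathrm{id}$ to get a smooth $S'$ so close to $S$ in $C^1$ that every $S_t=(1-t)S'+tS$ is a diffeomorphism. The density $q'=S'_\sharp\gamma_1$ is smooth, and $\gamma_1-q'$ has compact support and integral zero. Hence $\gamma_1-q'=\operatorname{div}j$ for a smooth compactly supported field $j$.

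Now concatenate three flows. A dilation takes $\gamma_\sigma$ to $\gamma_1$. The field $j/((1-t)\gamma_1+tq')$ takes $\gamma_1$ to $q'$. The $C^{s+1}$ field $(S-S')\circ S_t^{-1}$ takes $q'$ to $q$.

**Part 2.** Choose an orthogonal $O$ such that $DS(0)O$ is symmetric positive definite, and put $T(x)=S(Ox/\sigma)$. Then $T_\sharp\gamma_\sigma=q$. For large $\sigma$, the map $T$ is a contraction whose fixed point $x_*$ stays bounded. Thus $A=DT(x_*)$ satisfies $\sigma A\to DS(0)O$. For large $\sigma$, the matrix $A$ therefore has a real logarithm $B$, and $\|A^{-1}\|\|A\|^2<1$.

We recall the classical linearization argument. Translate $x_*$ to zero and dilate the coordinates, so that $T$ is arbitrarily close to $A$ in $C^{s+1}$ on the unit ball. Consider $C^{s+1}$ maps $u$ on this ball with $u(0)=0$ and $Du(0)=0$. Norm them by the sum of the supremum norms of the derivatives of order at least two and the top Hölder seminorm. By the chain rule, $u\mapsto A^{-1}u\circ T$ has norm at most $\|A^{-1}\|\|A\|^2+o(1)<1$. We can therefore solve
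$$u=A^{-1}(T-A)+A^{-1}u\circ T.$$
The map $h=\mathrm{id}+u$ is a diffeomorphism near the fixed point and satisfies $h\circ T=Ah$. The formula $h=A^{-n}h\circ T^n$ extends it to a locally $C^{s+1}$ diffeomorphism of $\mathbb R^d$.

Return to the original coordinates. The field $v=(Dh)^{-1}Bh$ is locally $C^s$. Its flow is $h^{-1}\circ e^{tB}\circ h$, which equals $T$ at time one. For large $|x|$, the identity $v\circ T=DT\,v$ gives $Dv(x)=O^{-1}Dv(Ox/\sigma)O$. Iterating this relation bounds $Dv$ globally.

**Part 3.** Let $\delta_n=2^{-n!}$, let $i(n)$ cycle through $1,\dots,d$, and define
$$w(x)=\sum_{n\ge1}\delta_n^s\cos(x_{i(n)}/\delta_n).$$
This lacunary series belongs to $C^s$. Put $N=\lceil s\rceil$. If $s>1$, we may assume $s<s'<N$. If $s<1$, set $s'=1$ and read $C^{s'}$ as Lipschitz.

We claim that $w\circ\zeta\notin C^{s'}$ for every curve $\zeta\in C^1\cap C^{s'}$ with nonzero velocity. Choose $i$ and an interior time $t_0$ with $\dot\zeta_i(t_0)\ne0$. For large $n$ with $i(n)=i$, choose $t_n\to t_0$ such that $\zeta_i(t_n)\in2\pi\delta_n\mathbb Z$. Take the $N$th finite difference of $w\circ\zeta$ at $t_n$, with step $\pi\delta_n/|\dot\zeta_i(t_n)|$.

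The $n$th term contributes $(2^N+o(1))\delta_n^s$ in modulus. The earlier terms contribute $O(\delta_n^{s'}\delta_{n-1}^{-N})$, and the later terms contribute $O(\delta_{n+1}^s)$. Both are $o(\delta_n^s)$. A $C^{s'}$ function would have a difference of size $O(\delta_n^{s'})$, which proves the claim.

Given a smooth $q_0\in\mathcal D_s$, set $q=q_0+a\chi(w-\bar w)$. Here $\chi\ge0$ is a smooth cutoff equal to one on $Q$, the constant $\bar w$ preserves total mass, and $a>0$ is small. Suppose that a field $v$ of the excluded regularity transports a smooth positive $p$ to $q$. Change of variables and $\varphi_t\circ\varphi_1=\varphi_1\circ\varphi_t$ give
$$\frac{q(\varphi_t(y))}{q(y)}=\frac{p(\varphi_t(x))}{p(x)}\,\frac{J_t(x)}{J_t(y)},\qquad x=\varphi_{-1}(y). \tag{4}$$
If $s<1$, then for each $t$ this holds almost everywhere. It yields $|\log q(\varphi_t(y))-\log q(y)|=O(|t|)$ locally uniformly, and continuity extends the bound to every $y$. If $s>1$, then $\log J_t(x)=\int_0^t\operatorname{div}v(\varphi_r(x))\,dr$ is $C^{s'}$ in $t$.

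In both cases $q$ is $C^{s'}$ along every orbit, so the claim forces $v=0$ in the interior of $Q$. Then $q=p$ there. This contradicts the claim applied to a straight segment. ∎

### A.3 Proof of Theorem 2

The increasing map from $\mu_1$ to the $i$th factor of $\nu_k$ can be taken to be the identity outside $[0,1]$. Its slopes lie in $[1/5,5]$, because $e^{1/2}2^{3/2}<5$. Interpolate each coordinate linearly. By (3) with $\tau(t)=t$, the resulting field is $4$-Lipschitz in space.

Now let $v$ be autonomous and $L$-Lipschitz, with error at most $\varepsilon$. Write $\delta=2^{-k}$ and $V=L+\sup_Q|v|$, and let $q$ be the density of $\nu_k$. We decrease $\varepsilon_0$ as needed, which also forces $k$ to be large.

**Step 1: a fixed amount of mass travels far.** Let $Q^+=Q\cap\{x_1>1/2\}$. Then $\nu_k(Q^+)=2m^d/3$ and $\mu(Q^+)\le m^d/2$. Choose $c_0=c_0(d)>0$ so that the closed $c_0$-neighborhood of $Q^+$ has $\mu$-mass at most $13m^d/24$, and the points of $Q$ within $c_0$ of $\partial Q$ have $\nu_k$-mass at most $m^d/24$.

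The points $y\in Q^+$ with $|\varphi_{-1}(y)-y|\le c_0$ then have $\nu_k$-mass at most $13m^d/24+\varepsilon$. Consequently
$$F=\{y\in Q:\ \operatorname{dist}(y,\partial Q)>c_0,\ |\varphi_{-1}(y)-y|>c_0\}$$
has $\nu_k$-mass at least $m^d/12-\varepsilon$. Hence $|F|\ge c_1(d)>0$. In particular, $V>0$.

**Step 2: the field is slow on most of $Q$.** Put $h=\varepsilon/V$. For $0\le t\le h$, Lemma 5 and $|J_t-1|\le C\varepsilon$ give
$$\int|q(\varphi_t(x))-q(x)|\,dx\le C\varepsilon. \tag{5}$$
For these times, Grönwall's inequality also gives $|v(\varphi_t(x))-v(x)|\le2\varepsilon|v(x)|$.

Set $u_*=4\sqrt d\,\delta/h$ and $Z=\{x\in Q:|v(x)|\ge u_*\}$. Take $x\in Z$ at distance more than $2\varepsilon$ from $\partial Q$. Its trajectory stays in $Q$ until time $h$. Choose $i$ with $|v_i(x)|\ge|v(x)|/\sqrt d$. The $i$th coordinate moves monotonically, at speed between $|v_i(x)|/2$ and $3|v_i(x)|/2$, through an interval of length at least $2\delta$.

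At least a third of that interval has parity opposite to $b(x_i)$, so the trajectory spends time at least $h/9$ there. By (2), different parity patterns give values of $q$ that differ by at least $c$. Averaging (5) over $t\in[0,h]$ and adding the boundary layer yields
$$|Z|\le C\varepsilon. \tag{6}$$
Thus some point of $Q$ has speed below $u_*\le4\sqrt d\,\delta^{3/4}V\le V/2$. It follows that $V\le2(1+\sqrt d)L$.

If $d=1$, we may take $\varepsilon=\varepsilon_0$. The backward trajectory of a point of $F$ covers an interval of length $c_0$ in $Q$. By (6), at least half of that interval has speed below $u_*$. Hence $u_*\ge c_0/2$, and $L\ge c2^k$.

From now on $d\ge2$. If $V\ge\delta^{-1/2}$, then $L\ge c2^{k/2}$, which implies the assertion because $\varepsilon\ge2^{-k/4}$. Otherwise $u_*\le4\sqrt d\,\delta^{1/4}\le2^{-k/8}$, and we continue.

**Step 3: choosing a speed.** Let $M=\lfloor k/8\rfloor$. For $1\le j\le M$, define $u_j=2^{-j}$ and
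$$A_j=\{x\in Q:u_j\le|v(x)|<2u_j\},$$
$$\ell_j(y)=\int_0^1|v(\varphi_{-t}(y))|\,\mathbf 1\{|v(\varphi_{-t}(y))|<2u_j\}\,dt.$$
The sets $A_j$ are disjoint subsets of $Z$, so $\sum_j|A_j|\le C\varepsilon$. Summing a geometric series inside the integral gives $\sum_j\ell_j(y)/u_j\le4$. By Markov's inequality, some $j$ satisfies both
$$|A_j|\le\frac{C\varepsilon}M\qquad\text{and}\qquad\frac1{|F|}\int_F\ell_j\le\frac{12u_j}M. \tag{7}$$
Fix this $j$ and put $D=24u_j/M$. Then $\ell_j\le D$ on a set $F'\subset F$ of measure at least $c_1/2$. Since $k$ is large, $4D\le c_0$.

**Step 4: the volume used at that speed.** For $y\in F'$, consider the spheres centered at $y$ with radii in $[D,4D]$. They lie in $Q$, and the backward trajectory of $y$ meets each of them. The radii that it visits at speed below $2u_j$ form a set of measure at most $\ell_j(y)\le D$. Hence, for a set of radii of measure at least $2D$, the sphere contains a point of speed at least $2u_j$.

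Discard $y$ if the radii whose whole sphere lies in $Z$ have measure at least $D$. Every discarded $y$ satisfies $|Z\cap B(y,4D)|\ge cD^d$. By Fubini's theorem and (6), the discarded points have measure at most $C\varepsilon\le c_1/4$.

For each remaining $y$, there is a set of radii of measure at least $D$ whose spheres contain both a point of speed below $u_j$ and a point of speed at least $2u_j$. Spheres are connected because $d\ge2$, so each of these contains a point of speed $3u_j/2$. The open cap of radius $u_j/(2L)$ about that point lies in $A_j$. Therefore
$$|A_j\cap B(y,4D)|\ge cD\min\{D,u_j/L\}^{d-1}.$$
Integrating over the remaining $y$ gives
$$|A_j|\ge c\min\{1,M/L\}^{d-1}.$$
For small $\varepsilon_0$, the first bound in (7) prevents the minimum from being $1$. Thus $(M/L)^{d-1}\le C\varepsilon/M$, as required. ∎

### A.4 Proof of Theorem 3 and Corollary 4

We first treat measures that are uniform on the boxes of a network.

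**Proposition 8.** *Let $d\ge2$, $\varepsilon\in(0,1)$ and $k\ge k_0(d,\varepsilon)$. There are disjoint boxes $B_j\subset Q$, of diameter at most $C2^{-k}$ and total volume at least $1-\varepsilon$, such that*
$$\Lambda^{\rm aut}_{2\varepsilon}\Big(\sum_ja_j\mathrm{Unif}(B_j),\ \sum_jb_j\mathrm{Unif}(B_j)\Big)\le C(k^d/\varepsilon)^{1/(d-1)}$$
*for all probability vectors $a,b$.*

*Proof.* We build a $C$-Lipschitz field that performs the transport in time $\mathcal T\le C(k^d/\varepsilon)^{1/(d-1)}$. Multiplying it by $\mathcal T$ proves the proposition.

**Step 1: scales.** Put $\delta=2^{-k}$, $n=dk$ and $H=\log(3^n/\varepsilon)$. For a sufficiently small $c_*=c_*(d)$, let $\eta=c_*\varepsilon$. Choose powers of two $\rho$ and $w$ with
$$\frac\eta{2000}\le\rho\le\frac\eta{1000},\qquad \frac{c_*}2(\varepsilon/k)^{1/(d-1)}\le w\le c_*(\varepsilon/k)^{1/(d-1)}.$$
For large $k$ we have $w\le\rho$. At depth $0\le i\le n$, the length scale and pipe width are
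$$\lambda_i=2^{-\lfloor i/d\rfloor},\qquad r_i=\max\{w\lambda_i,\rho\delta\}.$$
Thus $r_i/r_{i+1}\in\{1,2\}$, $w\le r_i/\lambda_i\le\rho$, and $r_n=\rho\delta$.

**Step 2: pieces.** The network has three kinds of pieces.

A *lane* of width $r$ is a tube $\Phi(t,y)=x_0+rO(t,y)$, where $O$ is a rotation permuting the coordinate axes. Its speed is $r$, and its duration is its length divided by $r$.

A *junction* consists of disjoint tubes of duration one inside a cube, with lanes attached perpendicularly from outside. Each tube continues one lane into another, with matching constant velocities near its ends. At a merge or fork, two tubes share one lane and use the portions $y_1\in[0,1/3]$ and $y_1\in[2/3,1]$ of its cross-section. There the label $y_1$ is changed by the corresponding increasing affine map. The other labels are unchanged.

Lemma 7 supplies the junctions below. Only finitely many shapes occur, up to translation and scaling. For each shape, the velocity is locally the restriction of a smooth field, and distinct attached lanes stay a positive distance apart however far they are prolonged. By compactness, a junction of scale $r$ together with its lanes has Lipschitz constant at most $C$ and speed at most $Cr$.

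A *terminal* consists of a box $B_j$ crossed at constant velocity, and two tubes joining its entry and exit faces to lanes of width $r_n$. It lies in a slightly larger box, to which these lanes attach perpendicularly from outside. The terminals below all have the same duration, at most $K=K(d,\varepsilon)$. Together with their lanes, they have Lipschitz constant at most $K$ and speed at most $Kr_n$.

We then divide the velocity in each terminal by $K$. Over the nearest length $r_n$ of each attached lane, we let the speed change affinely between $r_n/K$ and $r_n$. The new field is the old field divided by $K$, plus a correction on the two lanes. The correction is $1$-Lipschitz on each lane, and its size is at most both $r_n$ and the distance to the terminal. The Lipschitz constant is now at most $C$ and the speed at most $Cr_n$. The added travel time depends only on $d$ and $\varepsilon$.

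Call a junction or terminal together with its lanes a *star*. We will arrange the following property:

> **(S)** Two pieces that share no star are at distance at least $c$ times the larger of their scales.

Since a piece of scale $r$ has speed at most $Cr$, property (S) makes the field $C$-Lipschitz on the whole network.

**Step 3: layout for $d\ge3$.** In this step, distances are in the supremum norm. Bisect $Q$ repeatedly, cycling through the coordinates, down to depth $n$. For a node $\alpha$ of the resulting binary tree, let $Q_\alpha$ be its box. Let $e_\alpha$ be the segment joining the center of $Q_\alpha$ to the center of its parent's box. For the root, use a segment parallel to the last coordinate axis, of length $2+Hr_0$.

Place two oppositely directed lanes along each depth-$i$ segment. They have width $r_i$, lie within $2r_i$ of the segment, and are $r_i$ apart. At each internal node, put a junction in the cube of radius $10r_i$ about its center. This junction merges the two lanes from the children and forks the lane toward them. Close the far end of the root segment with a U-turn junction.

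In a leaf $Q_\beta$, put a terminal in the concentric cube $C_\beta$ of side $(1-\eta)\delta$, with box of side $(1-2\eta)\delta$. Lemma 7 supplies its two tubes. After rescaling by $\delta^{-1}$, the terminal's shape depends only on $d$ and $\varepsilon$, up to finitely many orientations.

Thick pipes may hit smaller pieces, so we prune the tree. For an internal node $\alpha$, the segment $e_\alpha$ lies in the hyperplane that bisects $Q_\alpha$. It therefore avoids the interiors of all proper descendants' boxes. Every segment also avoids the interiors of boxes unrelated to its node. Two consequences follow.

- Let $\beta$ have depth $j\ge1$. Let $\alpha$ have depth $i\le j$ and differ from $\beta$, its parent and its sibling. Then $e_\alpha$ avoids the interior of the parent's box, while $e_\beta$ lies in the concentric half-size box. Hence $\operatorname{dist}(e_\alpha,e_\beta)\ge\lambda_j/8$.
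- Let $\beta$ be a leaf and let $\alpha\ne\beta$ have depth $i$. Then $\operatorname{dist}(e_\alpha,C_\beta)\ge\eta\delta/2$.

Delete $\beta$ and its descendants whenever one of these distances is at most $30r_i$.

Property (S) holds for what remains. Indeed, the lanes and junction of a depth-$i$ node lie within $10r_i$ of its segment, so the deletion rule separates the pairs just listed. Distinct terminals are at least $\eta\delta$ apart. The only other pairs without a common star consist of the junction of a depth-$j$ node and a piece of its parent or sibling. These are at least $\lambda_{j-1}/4-20r_{j-1}\ge r_{j-1}$ apart.

If $\alpha$ causes the deletion of $\beta$, the two distance bounds imply $r_i\ge\eta\delta/240$, and hence $r_i=w\lambda_i$. They also place $Q_\beta$ within $C(r_i+\delta)$ of $e_\alpha$. There are at most $C\lambda_i^{-d}$ segments of depth $i$, each of length at most $C\lambda_i$ inside $Q$. The deleted volume is therefore at most
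$$C\sum_{i:\ \delta/\lambda_i\le240w/\eta}(w+\delta/\lambda_i)^{d-1}\le Cnw^{d-1}+C(w/\eta)^{d-1}.$$
The first term is at most $\varepsilon/3$ for small $c_*$, and the second is at most $\varepsilon/3$ for large $k$. Shrinking the surviving leaves to the boxes $B_j$ loses at most $2d\eta\le\varepsilon/3$ more.

**Step 4: layout for $d=2$.** Here we use nested rectangles, starting from $Q$. Rotate and center a depth-$i$ rectangle so that it is $[-a,a]\times[-b,b]$, with inlet $(-a,0)$ and outlet $(a,0)$. Write $r=r_i$, $a'=a-100r$ and $b'=b-100r$. Its children are the left and right halves of $[-a',a']\times[-b',b']$. Their inlets and outlets are the midpoints of their top and bottom sides, respectively.

The incoming lanes follow the path
$$(-a,0)\to(-a+30r,0)\to(-a+30r,b-30r)\to(0,b-30r)\to(0,b-60r).$$
There they fork, change to width $r_{i+1}$, and continue through $(\pm a'/2,b-60r)$ to the children's inlets $(\pm a'/2,b')$. The outgoing lanes follow the reflection of these paths through the origin, in reverse. Put a junction square of radius $10r$ at each bend, fork and merge. A lane continues unbroken across an inlet or outlet.

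The incoming and outgoing paths are disjoint, so the arcs required by Lemma 7 exist. At a fork or merge, each branch uses the third of the lane on its own side. Except for the lanes through inlets and outlets, all these pieces are at least $10r$ from the children and from the rectangle's boundary. The displayed coordinates also separate any two of them that share no star by at least $cr$. This gives (S) for the lanes and junctions.

In a leaf, let $B_j$ be the concentric copy scaled by $1-\eta$. Join its faces to the lanes by funnels $\Phi(t,y)=(x_0+r_nt,\ g(t)(y-\tfrac12))$, where $g$ interpolates between the two widths using a fixed smooth cutoff. Distinct terminals are at least $c\eta\delta$ apart, so (S) still holds. Finally, join the outlet of $Q$ to its inlet by a path with four bends around $Q$, of total length $O(1+Hr_0)$, whose first lane extends a distance $2+Hr_0$ outside $Q$.

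We have $\sum_ir_i/\lambda_i\le(n+1)w+C\rho\le Cc_*\varepsilon$. By induction, all depth-$i$ side lengths are comparable to $\lambda_i$, and each generation loses a fraction at most $Cr_i/\lambda_i$ of the area. The boxes therefore cover area at least $1-\varepsilon$. Their sides are comparable to $\delta$, so the terminals satisfy the bounds of Step 2.

**Step 5: the round trip.** In either layout, a lane at the root has a stretch of duration $H$ at distance at least $cr_0$ from all other pieces. Every particle from the boxes passes through this stretch.

Write labels as $y=(y_1,y')$. A particle leaving $B_j$ enters the stretch with label $(A_j^+(y_1),y')$. Here $A_j^+$ is an increasing affine map onto an interval $I_j^+$ of length $3^{-n}$, and these intervals are disjoint. Similarly, there are affine maps $A_j^-$ onto disjoint intervals $I_j^-$ of length $3^{-n}$ such that a particle leaving the stretch with label $(A_j^-(y_1),y')$ enters $B_j$ with label $y$.

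Corresponding pieces at the same depth have equal durations. The outward and return travel times are therefore independent of $j$ and $y$. Let $\mathcal T$ be their sum, plus $H$ and the time needed to cross a box. Each depth contributes at most $C/w$, so for large $k$,
$$\mathcal T\le C(n/w+H)+C(d,\varepsilon)\le C(k^d/\varepsilon)^{1/(d-1)}.$$

**Step 6: rearranging the mass.** Define
$$\pi^+=\sum_ja_j\mathrm{Unif}(I_j^+),\qquad\pi^-=\sum_jb_j\mathrm{Unif}(I_j^-).$$
Let $G$ be the increasing map from $(1-\varepsilon)\pi^++\varepsilon\,\mathrm{Unif}[0,1]$ to $(1-\varepsilon)\pi^-+\varepsilon\,\mathrm{Unif}[0,1]$. Both densities lie in $[\varepsilon,3^n]$. Hence $G$ has difference quotients in $[e^{-H},e^H]$, and $\mathrm{TV}(G_\sharp\pi^+,\pi^-)\le2\varepsilon$.

Take $W$ from Lemma 6. On the root stretch, in the lane coordinates $x=x_0+r_0O(t,y)$, replace the velocity by
$$r_0\,O\big(1,W(t,y_1),0,\dots,0\big).$$
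The change is $C$-Lipschitz on the lane, has size at most $Cr_0$, and is supported at distance at least $cr_0$ from other pieces. The field thus remains $C$-Lipschitz on the network. Extend it to $\mathbb R^d$ by Kirszbraun's theorem. By uniqueness of solutions, the designed paths are trajectories of the extension. The stretch now applies $G$ to the first label without changing any travel time.

Under $\sum_ja_j\mathrm{Unif}(B_j)$, three variables are independent: the axial position within the box, the label $y'$, and the first label on arrival at the stretch. The first two are uniform and the third has law $\pi^+$. The position at time $\mathcal T$ is a fixed function of the first two variables and the first label on leaving the stretch. If that label had law $\pi^-$, the final law would be exactly $\sum_jb_j\mathrm{Unif}(B_j)$. Its actual law is $G_\sharp\pi^+$, so the error is at most $2\varepsilon$. ∎

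*Proof of Theorem 3.* Apply Proposition 8 with $k+\lceil\log_2(1/\varepsilon)\rceil$ in place of $k$. Dilate the boxes by $2$ and translate them by a uniform random vector in $[-1,0]^d$. Each point of $Q$ is left uncovered with probability at most $2^d\varepsilon$. Some translation therefore leaves uncovered mass at most $2^{d+1}\varepsilon$ under both $\mu$ and $\nu$.

The boxes that meet faces of histogram cells lie within $C\varepsilon2^{-k}$ of those faces, so they have mass at most $C\varepsilon$ under both measures. On every other box, both densities are constant. Thus $\mu$ and $\nu$ are each within $C\varepsilon$ of a mixture of uniform laws on the boxes. Proposition 8 gives total error $C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

*Proof of Corollary 4.* For the uniform source and for the supremum, combine Theorems 2 and 3. For the Gaussian source only the upper bound remains. Restrict both measures to a large cube $[-2^l,2^l]^d$, with $l$ depending only on $d$ and $\varepsilon$. Both densities are Lipschitz within each cell of side $2^{-k}$, uniformly in $k$. For large $k$, averaging over cells and normalizing therefore changes each measure by at most $\varepsilon/4$. Rescale the cube to $Q$ and apply Theorem 3 with $k+l+1$ bits and accuracy $\varepsilon/2$. ∎
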